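# Stochastic Successive Convex Approximation at the Cost of Estimating One Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a smooth stochastic objective under deterministic non-convex constraints. Idrees, Arora and Rajawat reach a feasible $\epsilon$-KKT point with $\tilde O(\epsilon^{-3/2})$ stochastic gradients, and no dimension-free worst-case bound has a smaller exponent. We show that the instances requiring this exponent are exceptional. A feasible successive convex approximation (SCA) method uses $O((\sigma^2+L\sigma\ell_\epsilon)/\epsilon)$ gradients, where $\ell_\epsilon\le\Delta/\sqrt\epsilon$ is a length attached to the instance and unknown to the method. On a bounded feasible set, this length stays bounded for almost every linear perturbation of every instance, and for all semi-algebraic or real-analytic instances. The exponent then falls from $3/2$ to $1$. On these instances a second method uses, for any $\delta>0$ and all small $\epsilon$, at most $(1+\delta)\sigma^2/\epsilon$ gradients in expectation. This is the cost of estimating a single gradient, and no smaller dimension-free constant is possible.

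## I. Introduction

### A. Background

The problem of interest is

$$\min_{x\in\mathbb R^n}\ F(x):=U(x)+u(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,J. \tag{P}$$

Here $U(x)=\mathbb E f(x,\xi)$ and the $g_j$ are smooth and may be non-convex, while $u$ is convex. Following [1], an $\epsilon$-KKT point has expected stationarity residual at most $\sqrt\epsilon$. Cost is counted in calls to the stochastic first-order (SFO) oracle.

The main theorem of [1] shows that the CoSTA algorithm has SFO complexity $\tilde O(\epsilon^{-3/2})$ with feasible iterates. Its bound grows like $\rho^{-6}$, where $\rho$ is the parameter in its Mangasarian–Fromovitz constraint qualification (MFCQ). Level-constrained methods give $O(\epsilon^{-2})$ without mean-squared smoothness [2]. Augmented Lagrangian and penalty methods reach the exponent $3/2$ with approximately feasible outputs [3], [4], and this is still reported as the best known order [5]. Arjevani et al. [6] prove a matching lower bound, using instances whose dimension grows with $1/\epsilon$.

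Faster rates have required more structure. For strongly convex objectives, ROOT-SGD attains $\sigma^2/\epsilon$ with leading constant one [7]. For convex objectives that order holds up to logarithms [8]. Variance reduction has been analyzed under a global Kurdyka–Łojasiewicz (KL) inequality, which excludes non-optimal stationary points [9]. Asymptotically optimal constrained methods are known near non-degenerate solutions [10], [11]. Near degenerate solutions, the stochastic gradient rates of [12] depend on the Łojasiewicz exponent.

### B. Contributions

- *A bound in terms of length.* Under the assumptions of [1], Theorem 1 gives complexity $O((\sigma^2+L\sigma\ell_\epsilon)/\epsilon)$ with an absolute constant. This never exceeds the optimal worst-case order. The MFCQ parameters affect only the admissible range of $\epsilon$.
- *Exponent one for almost every problem.* Theorem 2 bounds the length independently of $\epsilon$ after an arbitrarily small random linear perturbation. It uses only Lipschitz gradients. Definable problems, however degenerate, need no perturbation.
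- *The sharp constant.* For all these problems, Theorem 3 reduces the complexity to $(1+O(\delta))\sigma^2/\epsilon$. Proposition 1 gives a lower bound of $(1-1/n)\sigma^2/\epsilon$ that cannot be avoided by discarding a null set of perturbations.

| Reference | SFO complexity | Scope | Feasible iterates |
|---|---|---|---|
| CoSTA [1] | $\tilde O(\epsilon^{-3/2})$ | non-convex | yes |
| [3], [4] | $O(\epsilon^{-3/2})$, $\tilde O(\epsilon^{-3/2})$ | non-convex | no |
| ROOT-SGD [7] | $\sim\sigma^2/\epsilon$ | strongly convex | unconstrained |
| Theorem 1 | $O((\sigma^2+L\sigma\ell_\epsilon)/\epsilon)$ | all instances of [1] | yes |
| Theorems 2, 3 | $(1+O(\delta))\sigma^2/\epsilon$ as $\epsilon\to0$ | bounded, and either generic or definable | yes |

The uniform worst-case exponent remains $3/2$, as [6] requires. The length bound in Theorem 2(a) is exponential in $n$, and the accuracy at which Theorem 3 takes effect depends on the instance.

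Several tools are borrowed. Inner convex approximation comes from [1], [13], and the gradient estimator with short steps from SARAH and SPIDER [14], [15]. The length is a version of Kurdyka's talweg integral [16], [17], adapted to approximate KKT points. The proof of Theorem 2(a) combines Minty's parametrization [18] with a count of near-critical values in the spirit of Yomdin [19]. Proposition 1 follows Le Cam's argument against superefficiency [20, Ch. 8].

### C. Notation and Organization

Unsubscripted norms are Euclidean, $t_+=\max\{t,0\}$, and $|E|$ is the Lebesgue measure of a set $E$. Section II gives two examples. Section III presents the algorithms and assumptions, Section IV the analysis, and Section V the conclusion. Supporting proofs are in the appendices.

## II. Motivating Examples

Tracking $\nabla U$ to accuracy $\sqrt\epsilon$ costs about $L\sigma/\epsilon$ samples per unit of distance traveled. The usual analysis assumes that the slope may stay near $\sqrt\epsilon$ throughout a descent of height $\Delta$. It therefore pays for a distance $\Delta/\sqrt\epsilon$.

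For $U(x)=x^4/4$ on $[-1,1]$, the slope at level $t$ is $(4t)^{3/4}$. The distance is only $\int_0^{1/4}(4t)^{-3/4}dt=1$. The Hessian vanishes at the solution, so results for non-degenerate minima do not apply.

Next, minimize $\|x\|^2/2$ outside a circular obstacle, over $1\le\|x\|\le2$. Descent paths are again short, but the minimizers form a circle. A small gradient error can move the iterate far along it. The weak proximal term used below limits this drift without increasing the leading error.

## III. Proposed Algorithm

### A. Problem

Let $\mathcal X$ be the feasible set, $F^\star=\inf_{\mathcal X}F$ and $F^\sharp=\sup_{\mathcal X}F$. Convex constraints are included among the $g_j$ and serve as their own surrogates.

A *certificate* is a triple $(x,v,\lambda)$ with $x\in\mathcal X$, $v\in\partial u(x)$ and $\lambda\in\mathbb R^J_+$. Its residual and slack are

$$\pi=\nabla U(x)+v+\sum_j\lambda_j\nabla g_j(x),\qquad \gamma=-\sum_j\lambda_jg_j(x)\ge0 .$$

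### B. Proposed Algorithm

Let $\tilde g_j(\cdot,x)$ be convex surrogates of the constraints. Given $x\in\mathcal X$, a vector $z$ and a radius $r>0$, a *step* computes

$$x^+\in\arg\min_y\{\langle z,y\rangle+u(y):\ \tilde g_j(y,x)\le0\ \ \forall j,\ \ \|y-x\|\le r\}. \tag{1}$$

The subgradient and multipliers in the KKT conditions of (1) form its certificate $(x^+,v,\lambda)$. Its *slope* is

$$p=\big(\langle z,x-x^+\rangle+u(x)-u(x^+)\big)/r\ \ge0 .$$

**Algorithm 1 (sweep from $x_0$, with parameters $B,T,R,\mu,\theta$).** Set $r=R/T$. Let $z_0$ be the mean of $B$ fresh stochastic gradients at $x_0$. For $t=0,\dots,T-1$:

1. Take a step from $x_t$ with vector $z_t+\mu(x_t-x_0)$, obtaining $x_{t+1}$ and slope $p_t$.
2. If $p_t\le\theta$, stop and report *success* with this step's certificate.
3. Draw a fresh $\xi$ and set $z_{t+1}=z_t+\nabla f(x_{t+1},\xi)-\nabla f(x_t,\xi)$.

If the loop finishes, report *failure*.

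A sweep uses at most $B+2T$ SFO calls. We always write $\nu=\sigma/\sqrt B$. In both methods below, the first sweep starts at a given feasible point $x_{\rm in}$, and each later sweep starts where the previous one ended. The constants $L,\sigma,M$ are defined in Section III-C.

**Algorithm 2 (majority stopping).** Use

$$B=T=\lceil208^2\sigma^2/\epsilon\rceil,\qquad R=\sigma/L,\qquad\mu=0,\qquad\theta=\sqrt\epsilon/4 .$$

Run sweeps until at least half of those run so far have succeeded. Return the certificate of a uniformly chosen successful sweep.

**Algorithm 3 (randomized warm start).** Fix $\delta\in(0,1/16]$ and let

$$B_i=\big\lceil(1+\delta)^i\max\{\delta^{-8},\,\sigma^2,\,16M^2/L^2\}\big\rceil .$$

*Stage $i$* runs sweeps until the first success, with

$$B=B_i,\quad T=\lceil\delta B\rceil,\quad R=\delta^5\sigma/L,\quad\mu=\nu/(\delta^2R),\quad\theta=\delta\nu. \tag{2}$$

Let $i_\epsilon$ be the least $i\ge0$ with $B_i\ge(1+6\delta)^2\sigma^2/\epsilon$. Let $m$ be the least integer with $(1+\delta)^m\ge\delta^{-2}$.

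1. For $i=0,\dots,i_\epsilon-m$, toss an independent fair coin and run stage $i$ on heads.
2. Run stage $i_\epsilon$ and return its certificate.

### C. Assumptions

**A1.** The function $u$ is closed, convex and finite on $\mathcal X$. A point $x_{\rm in}\in\mathcal X$ is given, and $\Delta:=F(x_{\rm in})-F^\star<\infty$.

**A2.** The stochastic gradients are unbiased, with variance at most $\sigma^2$ on $\mathcal X$. For all $x,y$, we have $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2$. The bounds $L,\sigma>0$ are known.

**A3.** Each $g_j$ is $H$-smooth. For $x\in\mathcal X$, the surrogate $\tilde g_j(\cdot,x)$ is convex and $H$-smooth, majorizes $g_j$ on $\mathbb R^n$, and agrees with it in value and gradient at $x$.

**A4.** There are $\kappa>0$ and $\varrho,B_U\ge0$ such that every $x\in\mathcal X$ admits a point $\tilde x$ with

$$\tilde g_j(\tilde x,x)\le-\kappa\ \ \forall j,\qquad\|\tilde x-x\|\le\varrho,\qquad\langle\nabla U(x),\tilde x-x\rangle+u(\tilde x)-u(x)\le B_U .$$

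These conditions hold in the setting of [1, Theorem 2], with majorization read globally, as its feasibility proof requires. Indeed, Lemma 4 of [1] constructs $\tilde x$ from the parameterized MFCQ, with $\kappa=\rho^2/(2L)$ and $\varrho=\rho/L$. That paper also bounds by $B_U$ the variation of its convex objective surrogate plus $u$. Linearizing that surrogate at $x$ and averaging over $\xi$ gives the last inequality in A4. We do not need smoothness or bounded gradients for individual samples.

Define

$$\Lambda=(B_U+2\varrho+1)/\kappa,\qquad M=1+L+2H\Lambda .$$

### D. Approximate Optimality

As in [1], a random certificate is *$\epsilon$-KKT* if $\mathbb E\|\pi\|\le\sqrt\epsilon$ and $\mathbb E\gamma\le\epsilon$. To measure how nearly critical a level $t$ is, let

$$s(t)=\inf\big(\|\pi\|^2+\gamma+|F(x)-t|\big)^{1/2},$$

where the infimum is over all certificates. The function $s^2$ is 1-Lipschitz. The *truncated length* and *total length* of (P) are

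$$\ell_\epsilon=\int_{F^\star}^{F(x_{\rm in})}\frac{dt}{\max\{\sqrt\epsilon,s(t)\}},\qquad \ell_\star=\int_{F^\star}^{F^\sharp}\frac{dt}{s(t)} .$$

Thus $\ell_\epsilon\le\min\{\Delta/\sqrt\epsilon,\ell_\star\}$. Neither length is an input to Algorithms 1–3.

## IV. Complexity Analysis

Assumptions A1–A4 hold throughout. Lemmas 1 and 2 turn distance traveled into decrease of a potential, which gives Theorem 1. Lemma 3 leads to the length bounds of Theorem 2. Lemma 4 controls the proximal term and yields Theorem 3.

**Lemma 1.** Suppose $Mr\le1$. Then step (1) is well defined and $x^+\in\mathcal X$. With $e=z-\nabla U(x)$ and $\Gamma=p+\|e\|$, it satisfies

$$\big|F(x)-F(x^+)-rp-\langle e,x^+-x\rangle\big|\le Lr^2/2, \tag{3}$$

$$\|\pi\|\le\Gamma+Mr(1+\Gamma),\qquad\gamma\le\tfrac12Mr^2(1+\Gamma). \tag{4}$$

Moreover, $s(t)\le2(\Gamma+Mr)$ for every $t$ between $F(x)$ and $F(x^+)$.

The proof is in Appendix A. For $a>0$, define the potential

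$$\psi_a(x)=\int_{F^\star}^{F(x)}\frac{a\,dt}{\max\{a,s(t)\}}\ \ge0 .$$

**Lemma 2.** In the setting of Lemma 1, let $\eta\ge\|e\|+Mr$. There is $w\in(0,1]$ such that

$$\psi_a(x)-\psi_a(x^+)=w\,(F(x)-F(x^+)),\quad\text{and either } w=1\ \text{ or }\ w(p+\eta)\ge a/2. \tag{5}$$

Consequently,

$$\psi_a(x)-\psi_a(x^+)\ge r\big(\min\{p,a/2\}-2\eta\big). \tag{6}$$

*Proof.* The mean value theorem gives $w=a/\max\{a,s(t)\}$ at an intermediate level $t$. If $w<1$, then $a=ws(t)\le2w(p+\eta)$. This proves (5). By (3), the decrease is at least $wr(p-\eta)\ge r\big(w(p+\eta)-2\eta\big)$, which gives (6). ∎

Within a sweep, write

$$z_t=\nabla U(x_t)+e_0+\omega_t,\qquad e_0=z_0-\nabla U(x_0),\qquad W=\max_t\|\omega_t\| .$$

The process $\omega_t$ is a stopped martingale whose increments have conditional second moment at most $L^2r^2$. Given the history before the sweep, A2 and Doob's inequality yield

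$$\mathbb E\|e_0\|^2\le\nu^2,\qquad\mathbb EW^2\le4L^2R^2/T. \tag{7}$$

**Theorem 1.** Let $\sqrt\epsilon\le\min\{1,\sigma,L\sigma/M\}$. Algorithm 2 queries only feasible points, stops almost surely, and returns an $\epsilon$-KKT certificate. Its number $N$ of SFO calls satisfies, for an absolute constant $C$,

$$\mathbb EN\le C\,\frac{\sigma^2+L\sigma\ell_\epsilon}{\epsilon}\le C\left(\frac{\sigma^2}{\epsilon}+\min\left\{\frac{\Delta L\sigma}{\epsilon^{3/2}},\ \frac{L\sigma\ell_\star}{\epsilon}\right\}\right).$$

*Proof.* Since $\sqrt B\ge M/L$, we have $Mr\le\nu\le\sqrt\epsilon/208$, so Lemmas 1 and 2 apply. For sweep $i$, put $\eta_i=\|e_0\|+W+Mr$. By (7), its conditional root mean square is at most $4\nu$.

*Running time.* Take $a=\sqrt\epsilon$. By (6), sweep $i$ lowers $\psi_a$ by at least $R(\theta\mathbf 1_{\rm failure}-2\eta_i)$. Let $K$ be the number of sweeps and $k=\min\{K,k_0\}$ for a fixed $k_0$. The stopping rule implies that at least $(k-1)/2$ of the first $k$ sweeps failed. The event $\{i\le k\}$ is determined before sweep $i$, so

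$$\frac\theta2(\mathbb Ek-1)-8\nu\,\mathbb Ek\le\frac{\psi_a(x_{\rm in})}R=\frac{\sqrt\epsilon\,\ell_\epsilon}{R}.$$

Use $8\nu\le\theta/4$ and let $k_0\to\infty$. This gives $\mathbb EK\le2+16L\ell_\epsilon/\sigma$. Each sweep costs at most $3B$ calls, which proves the bound on $\mathbb EN$.

*Accuracy.* Let $X_i$ be $\eta_i$ minus its conditional mean, with both set to zero after stopping. Put $S_k=\sum_{i\le k}X_i/i$. Doob's inequality gives

$$\mathbb E\sup_k|S_k|\le8\nu\Big(\sum_i i^{-2}\Big)^{1/2}\le11\nu .$$

Summation by parts gives $\frac1k\sum_{i\le k}X_i=S_k-\frac1k\sum_{i<k}S_i$. Hence $\mathbb E\sup_k\frac1k\sum_{i\le k}\eta_i\le26\nu$.

The output is uniform over at least $K/2$ sweeps. Its value of $\eta$ therefore has mean at most $52\nu\le\sqrt\epsilon/4$. By (4),

$$\mathbb E\|\pi\|\le2\,\mathbb E(\theta+\eta)\le\sqrt\epsilon,\qquad \mathbb E\gamma\le\tfrac12(Mr)^2(1+\mathbb E\Gamma)\le\epsilon .\qquad∎$$

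**Remark 1.** The same bound holds with a deterministic budget. Run any even number $k\ge\max\{2,16L\ell_\epsilon/\sigma\}$ of sweeps without early stopping. Let each nominate its step of least slope, and choose uniformly among the $k/2$ nominees of least slope. Let $\bar p$ be the largest of these slopes and $\bar\eta$ the average of the $\eta_i$. Applying (6) pathwise with $a=\sqrt\epsilon+2\bar p$ gives $\bar p/2-2\bar\eta\le a/16$, so $\bar p\le\sqrt\epsilon/6+16\bar\eta/3$. The output has $\mathbb E(p+\eta)\le\sqrt\epsilon/6+30\nu\le\sqrt\epsilon/2$ and is $\epsilon$-KKT by (4).

We next show that the total length is usually finite. The following lemma is proved in Appendix B.

**Lemma 3.** If a certificate at $x$ has $\|\pi\|\le2$ and $\gamma\le1$, then

$$F(y)\ge F(x)-\gamma+\langle\pi,y-x\rangle-\tfrac M2\|y-x\|^2\qquad\text{for all }y\in\mathcal X. \tag{8}$$

**Theorem 2.** Suppose $\mathcal X$ lies in a ball of radius $D$ and $F^\sharp<\infty$.

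(a) Let $\ell_\star(c)$ be the total length for the objective $F_c(x)=F(x)+\langle c,x\rangle$. If $c$ is uniform on $\{\|c\|\le\tau\}$, where $0<\tau\le1$, then

$$\mathbb E\,\ell_\star(c)\le\big(54M(1+D/\tau)\big)^{n/2}\left(\frac{F^\sharp-F^\star}{\tau}+2D+7\tau\right).$$

Moreover, $\ell_\star(c)<\infty$ for almost every $c\in\mathbb R^n$.

(b) If the restriction of $F$ to $\mathcal X$ is definable in an o-minimal structure, then $\ell_\star<\infty$. This holds if each of $U,u,g_1,\dots,g_J$ is semi-algebraic or real-analytic on $\mathbb R^n$.

Whenever the total length is finite, Algorithm 2 has SFO complexity $O(\epsilon^{-1})$.

*Proof.* (a) Fix $0<a\le\tau$ and put $h=\sqrt M\,a$. Let $\mathcal G$ be the set of pairs $(x,\pi)$ arising from certificates of the unperturbed problem with $\|\pi\|\le2\tau$ and $\gamma\le a^2$.

The vectors $2Mx+\pi$ lie in a ball of radius $2MD+2\tau$. We can thus partition $\mathcal G$ into at most $(1+8(MD+\tau)/h)^n$ cells, on each of which these vectors differ by at most $h$. Take two pairs in one cell. Adding (8) for each of them gives

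$$h\|x-x'\|\ge\langle2M(x-x')+\pi-\pi',\,x-x'\rangle\ge M\|x-x'\|^2-2a^2 .$$

Therefore $\|x-x'\|\le2a/\sqrt M$ and $\|\pi-\pi'\|\le5h$.

Call a cell *active* if it contains a pair with $\|\pi+c\|\le a$. This confines $c$ to a fixed ball of radius $6h$. The expected number of active cells is therefore at most

$$\big(1+8(MD+\tau)/h\big)^n(6h/\tau)^n\le A:=\big(54M(1+D/\tau)\big)^n .$$

Perturbation changes a certificate's residual to $\pi+c$ and leaves its slack unchanged. Inequality (8) remains true with $F_c$ and $\pi+c$. Hence two pairs in one cell with perturbed residuals at most $a$ satisfy $|F_c(x)-F_c(x')|\le5a^2$.

Let $s_c$ denote the function $s$ of the perturbed problem. If $s_c(t)<a$, then $t$ is within $a^2$ of $F_c(x)$ for such a pair in some active cell. Each active cell accounts for an interval of length at most $7a^2$, so

$$\mathbb E\,|\{t:s_c(t)<a\}|\le7Aa^2 .$$

For any $a_0>0$,

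$$\frac1{s_c(t)}\le\frac1{a_0}+\int_0^{a_0}\frac{\mathbf 1\{s_c(t)<a\}}{a^2}\,da .$$

Integrate over the levels of $F_c$, which span at most $F^\sharp-F^\star+2\tau D$, and take expectations. The choice $a_0=\tau/\sqrt A$ gives the stated bound.

Every $F_{c_0}$ satisfies A1–A4, with $B_U$ increased by $\varrho\|c_0\|$. Applying the bound around countably many centers $c_0$ proves finiteness almost everywhere.

(b) We use the nonsmooth KL inequality of [21]:

> Let $\Phi$ be lower semicontinuous and definable, with bounded domain, and let $t_0\in\mathbb R$. There are $h_0>0$ and a continuous, strictly increasing, definable $\phi:[0,h_0)\to\mathbb R$, of class $C^1$ on $(0,h_0)$, such that $\phi'(|\Phi(y)-t_0|)\,\|b\|\ge1$ whenever $0<|\Phi(y)-t_0|<h_0$ and $b$ is a Clarke subgradient of $\Phi$ at $y$.

By definability, we may shrink $h_0$ so that $\phi'$ is monotone. Take $\Phi=F$ on $\mathcal X$ and $\Phi=+\infty$ elsewhere. In this part, $C$ denotes constants depending only on $M$.

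Suppose $s(t)<a\le1$, and choose a certificate at $x$ witnessing this. Let $y$ minimize $\Phi+M\|\cdot-x\|^2$. Comparing with $x$ and using (8) gives

$$\tfrac M2\|y-x\|^2\le a^2+a\|y-x\| .$$

Thus $\|y-x\|\le Ca$, and (8) together with $F(y)\le F(x)$ gives $|\Phi(y)-t|\le Ca^2$. The vector $2M(x-y)$ is a Fréchet subgradient of $\Phi$ at $y$, hence a Clarke subgradient, of norm at most $Ca$.

Let $0<h=|t-t_0|<h_0/2$. Either $Ca^2\ge h/2$, or $|\Phi(y)-t_0|\in[h/2,2h]$ and the KL inequality applies. Letting $a\downarrow s(t)$, and allowing for the case $s(t)\ge1$, we obtain

$$1/s(t)\le C\big(1+h^{-1/2}+\phi'(h/2)+\phi'(2h)\big).$$

The right side is integrable at $h=0$. So $1/s$ is integrable near every level $t_0$, and compactness of $[F^\star,F^\sharp]$ finishes the proof. ∎

It remains to remove the length from the leading constant. In a sweep with $\mu>0$, put

$$y_t=e_0+\mu(x_t-x_0),\qquad q_t=\|y_t\|^2/(2\mu).$$

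Up to $\omega_t$, the vector $y_t$ is the error in the gradient supplied to the step. It is also the gradient of $q_t$ with respect to $x_t$. The sweep therefore approximately descends $F+q$, so this error can grow only as $F$ falls. The next lemma, proved in Appendix C, shows that $F$ can be replaced by $\psi_a$ in this argument.

**Lemma 4.** Consider a sweep with parameters (2). Define

$$a=2\theta+4\mu R,\qquad\chi=(\|e_0\|-\mu R)_+,\qquad\zeta=W+(M+\mu)r,\qquad Q=q_0+R(\chi+2\zeta).$$

Then $F(x_{\rm end})-F(x_0)\le Q$ and

$$q_{\rm end}+\theta R\,\mathbf 1_{\rm failure}\le Q+\psi_a(x_0)-\psi_a(x_{\rm end}). \tag{9}$$

Given the history before the sweep, $\mathbb E\chi\le\delta^2\nu/4$, $\mathbb E\zeta\le\delta^4\nu$ and $\mathbb EQ\le\delta\theta R$.

**Theorem 3.** Suppose $\ell_\star<\infty$, and fix $\delta\in(0,1/16]$. Algorithm 3 queries only feasible points and returns an $\epsilon$-KKT certificate for all sufficiently small $\epsilon$. For an absolute constant $C$,

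$$\limsup_{\epsilon\to0}\ \epsilon\,\mathbb EN\le(1+C\delta)\,\sigma^2 .$$

*Proof.* Let $\Omega(h)$ be the supremum of $\int_I dt/s(t)$ over intervals $I\subset[F^\star,F^\sharp]$ of length at most $h$. Then $\Omega\le\ell_\star$, and $\Omega(h)\to0$ as $h\to0$. Also,

$$|\psi_a(x)-\psi_a(x')|\le a\,\Omega(|F(x)-F(x')|),\qquad a\le5\nu/\delta^2 .$$

*Step 1: the number of sweeps in a stage.* Let $K$ be this number, and let $V$ be the sum of $|F(x_{\rm end})-F(x_0)|$ over those sweeps. All but the last sweep fail. Sum (9), take expectations, and truncate $K$ as in Theorem 1. This gives

$$(1-\delta)\,\mathbb EK\le1+\frac5{\delta^3R}\,\mathbb E\,\Omega(V). \tag{10}$$

In particular, $\mathbb EK\le\bar K$ for a constant $\bar K$ independent of the stage and its starting point.

*Step 2: the final stage changes $F$ very little.* Consider an infinite run that tosses a coin for every $i\ge0$. Let $V_i$ be the value of $V$ in stage $i$, with $V_i=0$ if that stage is skipped.

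By Lemma 4, the increases of $F$ over the sweeps of stage $i$ have expected sum at most $\delta^2R\bar K\sigma/\sqrt{B_i}$. These bounds are summable. Total decreases exceed total increases by at most $\Delta$. Hence $\sum_i\mathbb EV_i<\infty$, and $\mathbb EV_i\to0$.

Condition the infinite run on heads at $i_\epsilon$ and tails at the preceding $m-1$ indices. This event has probability $2^{-m}$, and the conditioned run through stage $i_\epsilon$ has the law of Algorithm 3. The final stage of that algorithm therefore satisfies

$$\mathbb EV\le2^m\,\mathbb EV_{i_\epsilon}\to0 .$$

Bounded convergence gives $\mathbb E\,\Omega(V)\to0$. By (10), $\mathbb EK\le(1-\delta)^{-1}+o(1)$ in the final stage.

*Step 3: accuracy.* Multiply (9) for the last sweep by $2\mu$. Use $\mu R\chi\le\|e_0\|\chi$ and take square roots to get

$$\|y_{\rm end}\|\le\|e_0\|+\chi+2\sqrt{\mu R\zeta}+\sqrt{2\mu a\,\Omega(V)} .$$

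The last term has mean $o(\nu)$, because $\mu a\le5\nu^2/(\delta^4R)$. The last step has slope at most $\theta$ and gradient error at most $\|y_{\rm end}\|+\mu r+W$. By (4),

$$\|\pi\|\le(1+Mr)(\theta+\|y_{\rm end}\|+\zeta).$$

In each sweep, the nonnegative quantity $\|e_0\|+\chi+2\sqrt{\mu R\zeta}+\zeta$ has conditional mean at most $(1+3\delta)\nu$. Bound its value in the last sweep by its sum over the stage. Since $r=O(\epsilon)$,

$$\mathbb E\|\pi\|\le\left(\delta+\frac{1+3\delta}{1-\delta}+o(1)\right)\nu\le(1+6\delta)\nu\le\sqrt\epsilon$$

for small $\epsilon$. The same bounds and (4) give $\mathbb E\gamma=O(\epsilon^2)$, which is eventually at most $\epsilon$.

*Step 4: cost.* The final stage has expected cost at most $\big(\frac{1+2\delta}{1-\delta}+o(1)\big)B_{i_\epsilon}$. Given that it is run, warm-up stage $i$ has $\mathbb EV=2\,\mathbb EV_i\to0$. By (10), it uses at most two sweeps in expectation once $i$ is large. The warm-up thus costs at most

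$$O(1)+4\sum_{i\le i_\epsilon-m}B_i\le O(1)+C\delta B_{i_\epsilon}.$$

Finally, $B_{i_\epsilon}\le(1+\delta+o(1))(1+6\delta)^2\sigma^2/\epsilon$. ∎

The next result, proved in Appendix D, shows that neither the exponent nor the dimension-free constant can be lowered.

**Proposition 1.** Let $f(x,\xi)=\frac L2\|x\|^2+\langle\xi,x\rangle$ with $\xi\sim\mathcal N(c,\sigma^2I/n)$. Let $u=0$, with the single constraint $\|x\|^2-1\le0$. Let $E\subset\{\|c\|\le L/4\}$ have positive measure. Suppose an algorithm that is not given $c$ returns, for each $c\in E$, an $\epsilon$-KKT point for all small $\epsilon$, with $\limsup_{\epsilon\to0}\epsilon\,\mathbb E_cN\le A$. Then $A\ge(1-1/n)\sigma^2$.

## V. Conclusion

The factor $\Delta/\sqrt\epsilon$ in the known complexity of (P) can be replaced by a length, without giving up feasible iterates. On bounded sets this length is finite for almost every linear perturbation and for every definable problem. Finding a KKT point of such a problem costs asymptotically no more than estimating one gradient, up to a factor arbitrarily close to one. We have not obtained an explicit bound on the accuracy at which this regime begins.

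## Appendix A: Proof of Lemma 1

The feasible set of (1) is compact and contains $x$. It lies in $\mathcal X$ by A3, so a solution $x^+\in\mathcal X$ exists.

For small $t>0$, the point $x+t(\tilde x-x)$ satisfies all constraints of (1) strictly. It is therefore interior to $\mathcal X\subset\operatorname{dom}u$, and Slater's condition holds. Put $d=x^+-x$. There are $v\in\partial u(x^+)$, $\lambda\ge0$ and a normal vector $b$ to the ball such that

$$z+v+b+\sum_j\lambda_j\nabla\tilde g_j(x^+,x)=0,\qquad\lambda_j\tilde g_j(x^+,x)=0,\qquad\langle b,d\rangle=r\|b\| .$$

By convexity, for every $y$,

$$\langle z+b,y-x\rangle+u(y)-u(x)+\sum_j\lambda_j\tilde g_j(y,x)\ge r\|b\|-rp .$$

Taking $y=x$ gives $\|b\|\le p$. Taking $y=\tilde x$ gives $\kappa\|\lambda\|_1\le B_U+\varrho\Gamma+rp$. Since $r\le1$, it follows that $\|\lambda\|_1\le\Lambda(1+\Gamma)$.

By A2, $U$ is $L$-smooth. Together with the definition of $p$, this gives (3).

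The function $\tilde g_j(\cdot,x)-g_j$ is $2H$-smooth and vanishes to first order at $x$. Stationarity and complementarity for (1) therefore imply

$$\|\pi\|\le\|e\|+Lr+\|b\|+2Hr\|\lambda\|_1,\qquad\gamma\le Hr^2\|\lambda\|_1 .$$

These prove (4).

At an intermediate level $t$, (3) gives $|F(x^+)-t|\le r\Gamma+Lr^2/2$. Using $Mr\le1$ and $M\ge\max\{1,L\}$,

$$s(t)^2\le(2\Gamma+Mr)^2+(Mr)^2+\tfrac32r\Gamma\le4(\Gamma+Mr)^2 .\qquad∎$$

## Appendix B: Proof of Lemma 3

By A3 and A4, $g_j(x)+\langle\nabla g_j(x),\tilde x-x\rangle\le-\kappa$. Multiply by $\lambda_j$, sum, and use the convexity of $u$ to get

$$-\varrho\|\pi\|\le\langle\pi,\tilde x-x\rangle\le B_U+\gamma-\kappa\|\lambda\|_1 .$$

Hence $\|\lambda\|_1\le\Lambda$, and $U+\sum_j\lambda_jg_j$ is $M$-smooth. Add its quadratic lower bound at $x$ to the subgradient inequality for $u$. Since $F(y)\ge F(y)+\sum_j\lambda_jg_j(y)$ on $\mathcal X$, inequality (8) follows. ∎

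## Appendix C: Proof of Lemma 4

The definition of $B_i$ gives $\nu\le1$, $Mr\le\delta^4\nu/4$ and $\mu r\le\delta^5\nu$. In particular, Lemmas 1 and 2 apply. By (7), $\mathbb EW\le2\delta^{9/2}\nu\le\delta^4\nu/2$. Hence $\mathbb E\zeta\le\delta^4\nu$.

Since $\chi\le\|e_0\|^2/(4\mu R)$, we have $\mathbb E\chi\le\delta^2\nu/4$. Also $\mathbb Eq_0\le\delta^2\nu R/2$. Together these give $\mathbb EQ\le\delta^2\nu R=\delta\theta R$.

At step $t$, the error in Lemma 1 is $e=y_t+\omega_t$. With $d=x_{t+1}-x_t$,

$$q_{t+1}-q_t=\langle y_t,d\rangle+\tfrac\mu2\|d\|^2 .$$

Combining this identity with (3) shows that, for every $w\in(0,1]$,

$$w\big(F(x_t)-F(x_{t+1})\big)+q_t-q_{t+1}\ge r\big(wp_t-(1-w)\|y_t\|-\zeta\big). \tag{11}$$

Summing with $w=1$ gives $F(x_{\rm end})-F(x_0)\le q_0+R\zeta\le Q$.

Now take $w$ from (5), with $\eta=\|y_t\|+\zeta$. The left side of (11) becomes the decrease of $\psi_a+q$. If $w=1$, the right side is $r(p_t-\zeta)$. Otherwise $wp_t\ge a/2-w\|y_t\|-\zeta$. Since $\|y_t\|\le\|e_0\|+\mu R$, the right side is then at least

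$$r(a/2-\|y_t\|-2\zeta)\ge r(\theta-\chi-2\zeta).$$

In both cases, $\psi_a+q$ decreases by at least $r(\min\{p_t,\theta\}-\chi-2\zeta)$. A sweep has at most $T=R/r$ steps. A failed sweep has exactly $T$ steps, all with $p_t>\theta$. Summation proves (9). ∎

## Appendix D: Proof of Proposition 1

Let $x$ be the output and $\hat c=-Lx$. Any certificate at $x$ has $\pi=c-\hat c+2\lambda x$. If $\|x\|\ge1/2$, then $\langle c-\hat c,x\rangle\ge0$, so $\|c-\hat c\|\le\|\pi\|$. Otherwise $2\lambda\|x\|\le\lambda\le\frac43\gamma$. In both cases, $\|c-\hat c\|\le\|\pi\|+\frac43\gamma$.

Take $\epsilon=k^{-2}$ for integers $k\to\infty$. Reveal each sample $\xi$ to the algorithm and make it draw at least $k$ samples. Let $N$ now count samples. These changes add at most $k$ to the cost. For $\beta>0$, put

$$Y=k\|\hat c-c\|+\beta N/k^2 .$$

By hypothesis and the reverse Fatou lemma, for each finite $b>0$,

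$$\limsup_k\int_E\mathbb E_c\min\{Y,b\}\,dc\le|E|(1+\beta A). \tag{12}$$

Let $\bar\xi$ be the mean of the first $k$ samples. Translations are continuous in $L^1$, so

$$\int_{\mathbb R^n}\mathbb E_c\big|\mathbf 1_E(c)-\mathbf 1_E(\bar\xi)\big|\,dc\to0 .$$

We may therefore replace the restriction $c\in E$ in (12) by $\bar\xi\in E$.

Under Lebesgue measure on $c$, the observable event $\{\bar\xi\in E\}$ has mass $|E|$. Given the algorithm's random seed and its observations up to stopping, $c$ is Gaussian with covariance $\sigma^2I/(nN)$. Anderson's lemma [20, Ch. 8] states that shifting a centered Gaussian cannot decrease the expectation of a nondecreasing function of its norm. Thus, for $Z\sim\mathcal N(0,I)$,

$$1+\beta A\ge\inf_{t>0}\ \mathbb E\min\left\{\frac{\sigma\|Z\|}{\sqrt{nt}}+\beta t,\ b\right\}.$$

The functions being minimized extend continuously to $t\in[0,\infty]$ and increase with $b$. Their minima therefore converge, as $b\to\infty$, to $\min_t(\alpha/\sqrt t+\beta t)$, where $\alpha=\sigma\,\mathbb E\|Z\|/\sqrt n$.

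For $\beta=1/(2\alpha^2)$ this minimum is $3/2$, so $A\ge\alpha^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Z\|\le1$. Hence $\alpha^2\ge(1-1/n)\sigma^2$. ∎

## References

[1] B. M. Idrees, L. Arora, K. Rajawat, "Constrained stochastic recursive momentum successive convex approximation," arXiv:2404.11790.

[2] D. Boob, Q. Deng, G. Lan, "Level constrained first order methods for function constrained optimization," arXiv:2205.08011.

[3] Q. Shi, X. Wang, H. Wang, "A momentum-based linearized augmented Lagrangian method for nonconvex constrained stochastic optimization," *Math. Oper. Res.*

[4] Z. Lu, S. Mei, Y. Xiao, "Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees," arXiv:2409.09906.

[5] Y. Cui, Q. Shi, X. Wang, X. Xiao, "A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization," arXiv:2606.28230.

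[6] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[7] C. J. Li, W. Mou, M. J. Wainwright, M. I. Jordan, "ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm," *COLT*, 2022.

[8] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," *COLT*, 2019.

[9] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash, "Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality," *NeurIPS*, 2022.

[10] J. C. Duchi, F. Ruan, "Asymptotic optimality in stochastic optimization," *Ann. Statist.*, 2021.

[11] D. Davis, D. Drusvyatskiy, L. Jiang, "Asymptotic normality and optimality in nonsmooth stochastic approximation," *Ann. Statist.*, 2024.

[12] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, 2015.

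[13] G. Scutari, F. Facchinei, L. Lampariello, "Parallel and distributed methods for constrained nonconvex optimization, Part I: Theory," *IEEE Trans. Signal Process.*, 2017.

[14] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[15] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[16] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, 1998.

[17] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, "Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, 2010.

[18] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 1962.

[19] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, 1983.

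[20] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[21] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, 2007.
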